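# A Short Proof of Exponential Tracking under Event-Triggered Gaussian Process Learning with Noiseless Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback linearizing controller can learn an unknown drift online by updating a Gaussian process model whenever its uncertainty reaches a multiple of the filtered tracking error. Umlauft and Hirche stated that, for noiseless data and with high probability, this rule yields global asymptotic stability and a positive lower bound on the inter-event time. This article gives a short deterministic proof in their setting, where the input gain is known and the drift has a known norm bound in the Hilbert space of a squared exponential kernel. For every positive control gain and every initial state with nonzero filtered error, the tracking error decays exponentially, each inter-event time has an explicit positive lower bound, and events do not accumulate. The lower bound depends on the event. Neither restriction can be removed: a zero filtered error makes the trigger fire permanently, and for every system order of at least two we construct a smooth bounded reference whose inter-event times have infimum zero. The original statement is therefore false if it is read with one constant for all events.

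## I. Introduction

Gaussian processes (GPs) supply a controller with both an estimate of unknown dynamics and a measure of its reliability [2]. The second quantity can decide when to measure: a new training point is needed only when the possible model error threatens to outweigh the stabilizing feedback.

Umlauft and Hirche [1] developed this idea for feedback linearization. Their main result, [1, Theorem 3], concerns exact measurements and has two conclusions: the tracking error is globally asymptotically stable, and consecutive updates are separated by a positive time. These conclusions compete, because the triggering threshold is proportional to the filtered error and vanishes with it. The analysis becomes short once the decay of this threshold is bounded from both sides.

### A. Related work

The proof in [1] has three components. The concentration inequality of [3] bounds the model error on a compact set. A separate ultimate boundedness theorem brings the state into such a set. Finally, following Tabuada [4], the ratio of uncertainty to filtered error is compared with the solution of a Riccati equation.

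Later work extends event-triggered GP learning to backstepping [5], computational delays [6], [7] and barrier constraints [8]. It establishes bounded errors or safety rather than convergence to zero. Closest to our timing argument is [8, Sec. III-E], where a Lipschitz quantity must cross a fixed gap between events. No fixed gap is available here. We instead use an exponential lower bound on the threshold, a device known from dynamic event-triggering [9].

The kernel estimates we need are known, and we reprove them. The model error bound is the power function inequality of kernel interpolation [10, Ch. 11], [11, Corollary 5.8], and deterministic bounds of this kind have been used for control design, e.g. in [12]. The Lipschitz property of the posterior standard deviation appears in [13] and [14, Lemma 2, Corollary 1].

Borgers and Heemels [15] showed that disturbances can destroy the minimum inter-event time of common triggers. Our counterexample has no disturbance and allows the learner to keep all its data. It uses a function that vanishes at every sample, which is the standard lower bound technique of information-based complexity [16]. See [17] for lower bounds for the univariate Gaussian kernel.

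### B. Contribution and structure

The main contribution is an elementary proof of [1, Theorem 3], in corrected form, that needs none of the three components above. For noiseless data, the trigger keeps the model error below a fixed fraction of the feedback term. The filtered error is therefore enclosed between two exponentials. The upper one gives stability, and the lower one separates the events.

The result compares with [1, Theorem 3] as follows.

- Stability is exponential and holds with certainty (Theorem 1). A zero initial filtered error requires a convention, since the algorithm then cannot leave the initial time (Remark 1).
- For a nonzero initial filtered error, every inter-event time has a positive lower bound. Like the formula in [1], it depends on the event. We also prove that events do not accumulate.
- We do not prove one lower bound for all events on an infinite horizon, because for system order at least two there need not be one (Theorem 2). It does follow from the unproved premise used in [1], if the constant in that premise and the trigger weights stay bounded (Corollary 1).

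Section II states the problem and Sec. III derives the kernel estimates. Section IV contains the proof, Sec. V the counterexample, and Sec. VI concludes.

### C. Notation

Bold symbols are vectors or matrices, and $\|\cdot\|$ is the Euclidean or the induced norm. The reproducing kernel Hilbert space (RKHS) of a kernel $k$ is $\mathcal H$, with norm $\|\cdot\|_k$. We write $k_{\boldsymbol x}=k(\cdot,\boldsymbol x)$, so that $h(\boldsymbol x)=\langle h,k_{\boldsymbol x}\rangle$ for $h\in\mathcal H$. Citations of statements and formulas in [1] refer to the arXiv version.

## II. Problem Formulation

The plant has state $\boldsymbol x\in\mathbb R^n$, input $u\in\mathbb R$ and dynamics

$$\dot x_j=x_{j+1}\quad(j<n),\qquad \dot x_n=f(\boldsymbol x)+g(\boldsymbol x)u. \tag{1}$$

**Assumption 1.** The function $g$ is known and positive. The unknown $f$ satisfies $\|f\|_k^2\le B_f$ for a known $B_f>0$ and a known squared exponential kernel

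$$k(\boldsymbol x,\boldsymbol x')=\sigma_f^2\exp\Big(-\sum_{j=1}^n\frac{(x_j-x_j')^2}{2l_j^2}\Big),\qquad \sigma_f,\,l_j>0 .$$

**Assumption 2.** The reference $x_d:[0,\infty)\to\mathbb R$ is $n$ times differentiable, and $x_d$ and $x_d^{(n)}$ are bounded.

The intermediate derivatives are then bounded too. Indeed, Taylor's formula for $x_d(t+1),\dots,x_d(t+n-1)$ gives a fixed invertible linear system for them with a bounded right-hand side.

**Assumption 3.** At an update, $\boldsymbol x$ and $\dot x_n$ are measured exactly.

Each update thus reveals $f(\boldsymbol x)=\dot x_n-g(\boldsymbol x)u$. Let $\mathbb D_\kappa$ be the finite set of states stored after update $\kappa$. The GP posterior mean and standard deviation are given by

$$\hat f_\kappa(\boldsymbol x)=\boldsymbol k^\top\boldsymbol K^{-1}\boldsymbol y,\qquad \sigma_\kappa(\boldsymbol x)^2=k(\boldsymbol x,\boldsymbol x)-\boldsymbol k^\top\boldsymbol K^{-1}\boldsymbol k, \tag{2}$$

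where $\boldsymbol k=[k(\boldsymbol z,\boldsymbol x)]$, $\boldsymbol y=[f(\boldsymbol z)]$ and the positive definite matrix $\boldsymbol K=[k(\boldsymbol z,\boldsymbol z')]$ are indexed by $\boldsymbol z,\boldsymbol z'\in\mathbb D_\kappa$. For an empty dataset, $\hat f_\kappa=0$ and $\sigma_\kappa=\sigma_f$. Although $\sigma_\kappa$ is called the variance in [1], the error bound taken there from [3] refers to the standard deviation.

Choose a Hurwitz polynomial $\Lambda(s)=s^{n-1}+\lambda_{n-1}s^{n-2}+\dots+\lambda_1$ and a gain $k_c>0$. With $\boldsymbol x_d=[x_d\ \dot x_d\ \cdots\ x_d^{(n-1)}]^\top$, the tracking error and the filtered error are

$$\boldsymbol e=\boldsymbol x-\boldsymbol x_d,\qquad r=e_n+\sum_{j<n}\lambda_je_j .$$

On $[t_\kappa,t_{\kappa+1})$, the controller of [1] applies

$$u=\frac{1}{g(\boldsymbol x)}\Big(-\hat f_\kappa(\boldsymbol x)-k_cr-\sum_{j<n}\lambda_je_{j+1}+x_d^{(n)}\Big). \tag{3}$$

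Starting from $t_0=0$ and $\mathbb D_0=\emptyset$, the updates follow the rule

$$t_{\kappa+1}=\inf\{t>t_\kappa:\ \beta_\kappa\sigma_\kappa(\boldsymbol x(t))\ge k_c|r(t)|\}, \tag{4}$$

$$\boldsymbol x(t_{\kappa+1})\in\mathbb D_{\kappa+1}\subseteq\mathbb D_\kappa\cup\{\boldsymbol x(t_{\kappa+1})\}. \tag{5}$$

If the set in (4) is empty, then $t_{\kappa+1}=\infty$ and no further update occurs. Keeping every point in (5) gives [1, Algorithm 1], while discarding points covers the forgetting strategies of [1]. The events are $t_1,t_2,\dots$, where $t_1=0$ is possible, and the inter-event times are $\Delta t_\kappa=t_{\kappa+1}-t_\kappa$ for $\kappa\ge1$.

**Assumption 4.** The weights satisfy $\sqrt{2B_f}\le\beta_\kappa<\infty$ and $\sum_\kappa1/\beta_\kappa=\infty$.

This admits constant weights. It also admits the choice in [1],

$$\beta_\kappa^2=2B_f+300\,\gamma_\kappa\log^3\big((\kappa+1)/\delta\big),\qquad\delta\in(0,1).$$

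Here $\gamma_\kappa$ is the maximal information gain $\frac12\log\det(\boldsymbol I+\eta^{-2}\boldsymbol K)$ of $\kappa+1$ samples with a nominal noise level $\eta>0$. (For $\eta=0$ it is infinite and does not define a trigger.) Bounding the log-determinant by the trace gives $\gamma_\kappa\le(\kappa+1)\sigma_f^2/(2\eta^2)$. Hence $\beta_\kappa=O(\kappa^{1/2}\log^{3/2}\kappa)$, and the series diverges.

The goal is to bound $\|\boldsymbol e(t)\|$ from above and $\Delta t_\kappa$ from below.

## III. Gaussian Process Regression with Noiseless Data

Without noise, GP regression is an orthogonal projection. This gives everything we need about the model.

**Lemma 1.** Let $L=\sigma_f/\min_jl_j$. For $h\in\mathcal H$, let $\hat h_\kappa$ be the mean (2) formed from the values of $h$. Then

$$|h(\boldsymbol x)-\hat h_\kappa(\boldsymbol x)|\le\|h\|_k\,\sigma_\kappa(\boldsymbol x)\qquad\text{for all }\boldsymbol x\in\mathbb R^n. \tag{6}$$

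Moreover, $\sigma_\kappa$ vanishes on $\mathbb D_\kappa$ and is $L$-Lipschitz, and $h$ is $L\|h\|_k$-Lipschitz.

*Proof.* Let $P$ be the orthogonal projection onto $\operatorname{span}\{k_{\boldsymbol z}:\boldsymbol z\in\mathbb D_\kappa\}$, and let $Q=I-P$. The normal equations for $P$ have the matrix $\boldsymbol K$, so (2) reads

$$\hat h_\kappa=Ph,\qquad\sigma_\kappa(\boldsymbol x)=\|Qk_{\boldsymbol x}\|_k .$$

Thus $\sigma_\kappa$ vanishes on $\mathbb D_\kappa$, and (6) is the Cauchy–Schwarz inequality for $(Qh)(\boldsymbol x)=\langle h,Qk_{\boldsymbol x}\rangle$. From $1-\exp(-s)\le s$ we obtain

$$\|k_{\boldsymbol x}-k_{\boldsymbol x'}\|_k^2=2\sigma_f^2-2k(\boldsymbol x,\boldsymbol x')\le L^2\|\boldsymbol x-\boldsymbol x'\|^2 .$$

Both Lipschitz claims follow, because $\|Q\|\le1$ and $h(\boldsymbol x)=\langle h,k_{\boldsymbol x}\rangle$. ∎

## IV. Analysis of the Event-Triggered Closed Loop

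### A. Error dynamics

Write $w(t)=f(\boldsymbol x(t))-\hat f_\kappa(\boldsymbol x(t))$ for $t\in[t_\kappa,t_{\kappa+1})$. Substituting (3) into (1) gives

$$\dot r=-k_cr+w,\qquad\dot{\boldsymbol e}=\boldsymbol A\boldsymbol e+\boldsymbol bw. \tag{7}$$

Here $\boldsymbol b$ is the last unit vector, and $\boldsymbol A$ is the companion matrix of the Hurwitz polynomial $(s+k_c)\Lambda(s)$. Fix $M\ge1$ and $0<\alpha<k_c/4$ such that $\|\exp(\boldsymbol At)\|\le M\exp(-\alpha t)$ for $t\ge0$.

By Lemma 1, $f-\hat f_\kappa$ is globally Lipschitz. For each fixed model, (7) therefore has a unique solution for all future times. Joining these solutions defines a continuous trajectory up to every $t_\kappa$.

### B. Exponential stability and inter-event times

**Theorem 1.** Let Assumptions 1–4 hold, and let the plant (1) be controlled by (3)–(5) with any $k_c>0$. For every initial state with $r(0)\ne0$, each bounded time interval contains finitely many events, and

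$$\|\boldsymbol e(t)\|\le C\exp(-\alpha t)\,\|\boldsymbol e(0)\|\qquad\text{for all }t\ge0, \tag{8}$$

where $C$ and $\alpha$ depend only on $k_c$ and $\Lambda$. Furthermore, $r$ never vanishes, $v=\sup_t\|\dot{\boldsymbol x}(t)\|$ is finite, and every event $\kappa\ge1$ satisfies

$$\Delta t_\kappa\ge\Big(2k_c+\frac{\beta_\kappa Lv}{k_c|r(t_\kappa)|}\Big)^{-1}>0. \tag{9}$$

*Proof.* On each interval $(t_\kappa,t_{\kappa+1})$ the inequality in (4) fails. Hence (6) and $\beta_\kappa\ge\sqrt{2B_f}$ give

$$|w|\le\sqrt{B_f}\,\sigma_\kappa(\boldsymbol x)\le\tfrac34k_c|r|. \tag{10}$$

By (7), this implies $-2k_cr^2\le r\dot r\le-\frac14k_cr^2$. Since $r$ is continuous across events, integration yields

$$|r(s)|\exp\big(-2k_c(t-s)\big)\le|r(t)|\le|r(s)|\exp\big(-\tfrac14k_c(t-s)\big) \tag{11}$$

for all $s\le t$ at which the trajectory is defined.

The upper bound and (10) give $|w(t)|\le k_c|r(0)|\exp(-k_ct/4)$. Variation of constants in (7) then shows

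$$\|\boldsymbol e(t)\|\le M\exp(-\alpha t)\Big(\|\boldsymbol e(0)\|+\frac{k_c|r(0)|}{k_c/4-\alpha}\Big).$$

As $r$ is linear in $\boldsymbol e$, this is (8) on the domain of the trajectory. In particular, $\dot{\boldsymbol x}=\dot{\boldsymbol x}_d+\boldsymbol A\boldsymbol e+\boldsymbol bw$ is bounded there.

The lower bound in (11) shows that $r$ never vanishes. Let $\kappa\ge1$ and $t_{\kappa+1}<\infty$, since otherwise (9) is trivial. By continuity, the inequality in (4) holds at $t_{\kappa+1}$. Since $\sigma_\kappa$ is $L$-Lipschitz and vanishes at $\boldsymbol x(t_\kappa)$,

$$k_c|r(t_\kappa)|(1-2k_c\Delta t_\kappa)\le k_c|r(t_{\kappa+1})|\le\beta_\kappa\sigma_\kappa(\boldsymbol x(t_{\kappa+1}))\le\beta_\kappa Lv\,\Delta t_\kappa . \tag{12}$$

The first step uses (11) and $\exp(-s)\ge1-s$. Solving for $\Delta t_\kappa$ gives (9).

Finally, suppose that infinitely many events lie in $[0,T]$. Then $|r(t_\kappa)|\ge|r(0)|\exp(-2k_cT)$ for all $\kappa$. Together with $\beta_\kappa\ge\sqrt{2B_f}$, (9) gives $\Delta t_\kappa\ge c/\beta_\kappa$ for a constant $c>0$. This contradicts $\sum_\kappa1/\beta_\kappa=\infty$. The trajectory is therefore defined for all $t\ge0$. ∎

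**Remark 1.** The derivation of (11) did not use $r(0)\ne0$. If $r(0)=0$, it forces $r\equiv0$, so the inequality in (4) can never fail and every $t_\kappa$ equals zero. No positive inter-event time exists for such initial states, although [1] does not exclude them. If permanent triggering is interpreted as continuous measurement, then $w\equiv0$ and (8) follows from (7). With this convention, (8) holds for every initial state, which is global exponential stability.

The timing argument in [1] starts from an additional premise, namely that the rate of change of $\sigma_\kappa$ is bounded by a multiple $L_\sigma$ of that of $r$. It aims at a bound that depends only on $k_c$, $\beta_\kappa$ and $L_\sigma$. Such a bound is also contained in (12).

**Corollary 1.** In the setting of Theorem 1, let $\kappa\ge1$, and suppose that for some $L_\sigma\ge0$

$$\frac{d}{dt}\sigma_\kappa(\boldsymbol x(t))\le L_\sigma|\dot r(t)|\qquad\text{for almost all }t\in(t_\kappa,t_{\kappa+1}). \tag{13}$$

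Then

$$\Delta t_\kappa\ge\frac{1}{2(k_c+\beta_\kappa L_\sigma)} .$$

In particular, if one $L_\sigma$ serves for all events and the weights are bounded, the inter-event times have a common positive lower bound.

*Proof.* By (7), (10) and (11), $|\dot r|\le2k_c|r(t_\kappa)|$ on this interval. The function $\sigma_\kappa(\boldsymbol x(t))$ is Lipschitz and zero at $t_\kappa$. Integrating (13) therefore replaces $Lv$ in (12) by $2k_cL_\sigma|r(t_\kappa)|$. ∎

### C. Discussion

The simplification rests on (10). Because (6) is deterministic and holds on all of $\mathbb R^n$, neither a concentration inequality nor a preliminary boundedness theorem is required. The term $2B_f$, already present in the weights of [1], leaves the margin that makes the decay exponential. The same inequality prevents $r$ from decaying too quickly, so the chain (12) replaces the Riccati comparison. Only the newest training point is used, which is why forgetting needs no separate proof.

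The dependence on $\kappa$ is also present in [1]. The bound there is $t_{\rm lb}=(\pi+c_2)/c_1$, where both $c_1$ and $c_2$ contain $\beta_\kappa$. That expression cannot be used as printed, since

$$c_1^2=4\beta_\kappa L_\sigma k_c-(L_\sigma\beta_\kappa+k_c)^2=-(L_\sigma\beta_\kappa-k_c)^2\le0 .$$

Corollary 1 is a valid replacement. Its premise holds with $L_\sigma=L$ when $n=1$ and the reference is constant, because then $\dot x=\dot r$. In general, however, the state keeps moving with the reference while $\dot r$ tends to zero.

On every finite horizon, Theorem 1 provides a common positive lower bound on the inter-event times. The next section shows that this does not extend to the infinite horizon.

## V. A Reference without a Uniform Inter-Event Time

The idea is to let the reference pass through a planar grid of about $m^2$ points at times of order $m^{3/2}$. By then the trigger demands an accuracy that $m^2$ samples cannot provide.

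Let $\psi$ be a smooth function supported in $[-1,2]$ with $\psi(s)=s$ on $[0,1]$, and define

$$x_d(t)=\sum_{q=1}^\infty\sum_{j=0}^{4^q}\big(1+j4^{-q}\big)\,\psi(t-8^q-3j). \tag{14}$$

The supports of the summands have disjoint interiors, and the amplitudes lie in $[1,2]$. Thus $x_d$ and each of its derivatives are bounded, and Assumption 2 holds.

**Theorem 2.** Let $n\ge2$, let Assumptions 1, 3 and 4 hold, and let (1) be controlled by (3)–(5) with the reference (14). For every $k_c>0$ and every initial state with $r(0)\ne0$, the interval $[0,3\cdot8^q]$ contains more than $16^q$ events for all sufficiently large $q$. Consequently,

$$\inf_{\kappa\ge1}\Delta t_\kappa=0 .$$

*Proof.* Put $m=4^q$ and $T=8^q=m^{3/2}$, and suppose that $[0,3T]$ contains at most $m^2$ events. The constants $C_1,C_2$ below do not depend on $q$. For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

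The polynomials of degree at most $m$ in each of two variables form a space of dimension $(m+1)^2>m^2$. Hence it contains a $p$ with $|p|_1=1$ such that

$$h(\boldsymbol x)=k(\boldsymbol x,\boldsymbol 0)\;p\big(\exp(x_1/m),\exp(x_2/m)\big)$$

vanishes at every state sampled in $[0,3T]$. For $a_1,a_2\in[0,1]$ and $\boldsymbol z=[l_1^2a_1\ \ l_2^2a_2\ \ 0\cdots0]^\top$, completing the square gives

$$k(\boldsymbol x,\boldsymbol 0)\exp(a_1x_1+a_2x_2)=\exp\big(\tfrac12(l_1^2a_1^2+l_2^2a_2^2)\big)\,k(\boldsymbol x,\boldsymbol z).$$

Applying this to each monomial of $p$ shows that $h\in\mathcal H$ and $\|h\|_k\le\sigma_f\exp\big(\frac12(l_1^2+l_2^2)\big)$.

Next, let $t\in[T,3T]$ and choose $\kappa$ with $t\in[t_\kappa,t_{\kappa+1})$. Then $\hat h_\kappa=0$, and $\beta_\kappa\sigma_\kappa(\boldsymbol x(t))\le k_c|r(t)|$ by (4) and (5). Lemma 1 and (8) yield

$$|h(\boldsymbol x_d(t))|\le\|h\|_k\,\sigma_\kappa(\boldsymbol x_d(t))\le\|h\|_k\Big(\frac{k_c|r(t)|}{\sqrt{2B_f}}+L\|\boldsymbol e(t)\|\Big)\le C_1\exp(-\alpha T).$$

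For $0\le i,j\le m$, the time $t=T+3j+i/(m+j)$ lies in $[T,3T]$, and (14) gives

$$\boldsymbol x_d(t)=[\,i/m\ \ \ 1+j/m\ \ \ 0\cdots0\,]^\top .$$

These points lie in a fixed compact set, on which $k(\cdot,\boldsymbol 0)$ has a positive minimum. Therefore

$$\big|p\big(\exp(i/m^2),\,\exp(1/m+j/m^2)\big)\big|\le C_2\exp(-\alpha T),\qquad0\le i,j\le m. \tag{15}$$

We now recover $p$ from these values by Lagrange interpolation in both variables. Since $m\ge4$, the nodes in each variable lie in $[1,2]$ and are at least $m^{-2}$ apart. Each of the $(m+1)^2$ basis polynomials is a product of $2m$ factors $(\xi-\xi')/(\xi''-\xi')$, where $\xi',\xi''$ are distinct nodes. Every such factor has $|\cdot|_1$-norm at most $3m^2$. With (15),

$$1=|p|_1\le C_2\,(m+1)^2\,(3m^2)^{2m}\exp(-\alpha m^{3/2}).$$

The right-hand side tends to zero as $q\to\infty$, which is a contradiction for all large $q$.

For such $q$, the first $16^q$ inter-event times thus sum to at most $3\cdot8^q$. One of them is at most $3\cdot2^{-q}$. ∎

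**Remark 2.** Theorem 2 holds for every admissible $f$, including $f=0$, so it is not covered by the failure probability $\delta$ allowed in [1]. It also rules out a constant that depends on the plant, the reference and the initial state. Together with Corollary 1, it shows that for bounded weights no single $L_\sigma$ satisfies (13) along these trajectories.

## VI. Conclusion

For noiseless data, a known input gain and a drift of bounded RKHS norm, the event-triggered controller of Umlauft and Hirche can be analyzed with one projection and one scalar differential inequality. From every initial state with nonzero filtered error, it tracks exponentially, with positive inter-event times and without Zeno behavior. For systems of order at least two, these assumptions do not imply a minimum inter-event time on the infinite horizon. An implementation that needs one must restrict the reference or modify the trigger.

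## References

[1] J. Umlauft and S. Hirche, "Feedback linearization based on Gaussian processes with event-triggered online learning," *IEEE Trans. Autom. Control*, vol. 65, no. 10, 2020; arXiv:1911.06565.

[2] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[3] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.

[4] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, no. 9, 2007.

[5] J. Jiao, A. Capone, and S. Hirche, "Backstepping tracking control using Gaussian processes with event-triggered online learning," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[6] X. Dai, A. Lederer, Z. Yang, and S. Hirche, "Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning," in *Proc. Learning for Dynamics and Control*, PMLR 211, 2023; arXiv:2305.08169.

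[7] X. Dai, A. Lederer, Z. Yang, S. Zhang, L. Wan, Y. Tang, and S. Hirche, "Event-triggered control and online learning for networked systems under computational delays," arXiv:2608.29576, 2026.

[8] A. Lederer, A. Begzadić, S. Hirche, J. Cortés, and S. Herbert, "Safe barrier-constrained control of uncertain systems via event-triggered learning," arXiv:2408.16144, 2024.

[9] X. Yi, K. Liu, D. V. Dimarogonas, and K. H. Johansson, "Dynamic event-triggered and self-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 64, no. 8, 2019.

[10] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[11] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur, "Gaussian processes and reproducing kernel Hilbert spaces: Connections and equivalences," arXiv:2506.17366, 2025.

[12] Z. Hu, C. De Persis, and P. Tesi, "Learning controllers from data via kernel-based interpolation," arXiv:2304.09577, 2023.

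[13] S. Curi, F. Berkenkamp, and A. Krause, "Efficient model-based reinforcement learning through optimistic policy search and planning," in *Advances in Neural Information Processing Systems*, 2020.

[14] A. Lederer, J. Umlauft, and S. Hirche, "Episodic Gaussian process-based learning control with vanishing tracking errors," arXiv:2307.04415, 2023.

[15] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 59, no. 10, 2014.

[16] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[17] T. Karvonen and Y. Suzuki, "Approximation in Hilbert spaces of the Gaussian and related analytic kernels," arXiv:2209.12473.
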